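# TACO: Tangent-Constrained Orthogonalization at Nearly the Cost of One Newton–Schulz Run

Claude

*Autonomous unpublished manuscript*

## Abstract

The RODE optimizer projects onto a tangent space after every Newton–Schulz step, and so obtains a tangent update from one orthogonalization run. The steepest tangent direction in the spectral norm is usually computed at much greater cost, by bisection on a Lagrange multiplier with a new run for each trial value. We ask whether the steepest direction can be had for about the cost of one run. RODE's iteration does not achieve this: we give a $3\times3$ input on which its output exceeds $10^{42}$, and a $4\times4$ input on which it produces an ascent step. We then introduce TACO, which returns an exactly tangent, $(1-\varepsilon)$-optimal direction for every $m\times n$ input. With $L=\log((m+n)/\varepsilon)$, it uses $O(L+\log(1/\varepsilon)\log^2L)$ matrix products, against $O(L\log(1/\varepsilon))$ for bisection and $O(L)$ for one unconstrained run. No spectral gap, conditioning or commutativity is assumed. A main ingredient is a warm start for the matrix sign function whose cost is polynomial in the double logarithm of the condition number.

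## 1 Introduction

Muon replaces a momentum matrix $M\in\mathbb R^{m\times n}$ by an approximate polar factor. The exact polar factor is the steepest direction in the spectral norm [1, 2]. If the weight moves on a sphere with normal $U$, the corresponding problem is

$$
\phi^*=\max\{\langle M,X\rangle:\ \|X\|_2\le1,\ \langle U,X\rangle=0\}. \tag{1}
$$

Its dual has one variable:

$$
\phi^*=\min_{\lambda\in\mathbb R}\phi(\lambda),\qquad \phi(\lambda)=\|M-\lambda U\|_*. \tag{2}
$$

Put $N=m+n$ and $L=\log_2(N/\varepsilon)$. Without the tangent constraint, Newton–Schulz reaches relative accuracy $\varepsilon$ in $O(L)$ matrix products. With it, existing solvers bisect on $\lambda$ and orthogonalize each $M-\lambda U$ afresh [3, 4]. This takes $O(L\log(1/\varepsilon))$ products. Using accuracy only $2^{-k}$ at the $k$th trial does not change the order.

Xu, Qu, Sun and Zhuo [5] use a single loop. For $\|U\|_F=1$ and $M\perp U$, their optimizer RODE sets $X_0=M/\|M\|_F$ and takes five steps of

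$$
X_{k+1}=\mathcal P\big(p(X_k)\big),\qquad \mathcal P(X)=X-\langle X,U\rangle U, \tag{3}
$$

where $p(x)=3.4445x-4.7750x^3+2.0315x^5$ acts on singular values. Their convergence theorem assumes that the output is positively aligned with $M$.

This construction suggests a question. *Does the tangent constraint really multiply the cost of orthogonalization, or can (1) be solved for about the price of one run?* We show that the overhead is at most $O(\log^2L)$, and that it is constant over a wide range of accuracies.

Our contributions are:

- **A nearly optimal algorithm for (1).** TACO uses $O(L+\log(1/\varepsilon)\log^2L)$ products on every input (Theorem 1). At $\varepsilon=1/N$ this improves $O(\log^2N)$ to $O(\log N\,(\log\log N)^2)$. A standard degree argument shows that $\Omega(\log N)$ products are necessary.
- **A warm start for the matrix sign.** Suppose two symmetric matrices have singular values in $[2^{-\ell},2^\ell]$ and comparable absolute values. A cache computed for one gives the sign of the other in $O(\log^2\ell)$ products, where a cold start takes $O(\ell)$ (Theorem 2).
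- **A dimension-free iteration on nuclear-norm certificates.** Each step contracts the duality gap by $1/\sqrt2$ and meets the hypothesis of the warm start (Lemma 3).
- **Explicit failures of (3).** They show that RODE's alignment assumption can fail for a well-conditioned weight (Proposition 5).

## 2 Related Work

**Spectral steepest descent under constraints.** Xie et al. [3] solve (1) by bracketing and bisection when $U$ is the normal to the spectral sphere. They identify this search as the main difficulty in implementing their optimizer. An et al. [4] describe the same double loop for the Frobenius sphere. Theorem 1 covers both cases.

Cheaper substitutes include projecting the polar factor once [6] and alternating polar factors with projections [7]. Section 5 shows that a single projection can lose a factor of order $\sqrt n$. The Stiefel tangent space has special structure that permits a closed form [8]. For symmetric $M$ and $U=I$, problem (1) is the half-filled density-matrix problem, and purification methods solve it in one loop [9, 10]. They use the fact that changing $\lambda$ leaves the eigenvectors fixed. For general $U$, we know of no earlier worst-case bound better than that of bisection in the model of Section 3.1.

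**Fast orthogonalization and reuse.** The Polar Express optimizes the polynomials used in a cold start [11]. CacheMuon stores an orthogonalizing transform and reapplies it to nearby momenta, with occasional fresh runs [12]. Our cache holds only preconditioners. Each warm call recovers full accuracy and renews the cache, and consecutive signs need not be close.

**Classical tools.** We use the scaled Newton iteration for the sign function, whose doubly logarithmic iteration count is well known [13, 14], and Schulz's iteration for the inverse [15]. The fact that addition and inversion preserve comparability is the nonexpansiveness of these maps in Thompson's metric [16]. Our certificates come from the semidefinite description of the nuclear norm [17]. We also use quasi-definite matrices [18] and the pinching inequality [19].

## 3 Method

TACO searches for $\lambda$ while storing matrix upper bounds on $M-\lambda U$. These bounds change slowly enough to allow warm starts. Appendix A gives the complete procedure.

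### 3.1 Notation and cost model

We work in exact arithmetic and count products of matrices of order at most $N$. The other permitted operations are linear combinations, transposes, Frobenius inner products, scalar operations, and assembling or extracting the four blocks of the partition $N=m+n$. Identity matrices are available. TACO uses $O(1)$ of these other matrix operations per product. It uses no inverse or factorization as a primitive.

Write

$$
\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_m&0\\0&-I_n\end{pmatrix}.
$$

Let $\operatorname{sym}$ and $\operatorname{bd}$ denote the symmetric and block-diagonal parts of a matrix. For symmetric $H$, let $|H|=(H^2)^{1/2}$. For positive definite matrices, $P\approx_\kappa Q$ means $\kappa^{-1}Q\preceq P\preceq\kappa Q$.

### 3.2 Cached sign computation

For an integer $\ell\ge4$, let $\mathcal H_\ell$ be the set of symmetric matrices with $2^{-\ell}I\preceq|H|\preceq2^\ell I$. Set $d=\lceil\log_2\ell\rceil$ and $r_i=2^{\ell/2^i}$. The scaled Newton chain of $H\in\mathcal H_\ell$ is

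$$
H_0=H,\qquad H_{i+1}=\frac{H_i+H_i^{-1}}{2r_{i+1}}. \tag{4}
$$

Every $H_i$ has the same sign as $H$. The map $x\mapsto(x+1/x)/2$ sends $[1/r,r]$ into $[1,r]$, so the spectrum of $|H_i|$ lies in $[1/r_i,r_i]$. In particular, $H_d$ has singular values in $[1/2,2]$.

A *cache* for $H$ is a list of matrices

$$
R_i\approx_2|H_i|^{-1},\qquad 0\le i<d.
$$

To process a new matrix, we compute each inverse in its chain by Schulz's iteration, preconditioned by the matching entry of the old cache.

### 3.3 Certificate refinement

A cache for $\mathcal D(M-\lambda U)$ may be useless at the next trial multiplier, because a small change in $\lambda$ can send a singular value to zero. We therefore take signs of different matrices.

A *certificate* for $A$ is a block-diagonal matrix $B=B_1\oplus B_2\succ0$ with $B\succeq\pm\mathcal D(A)$. Its value is $\operatorname{val}(B)=\frac12\operatorname{tr}B$. Taking the trace in an eigenbasis of $\mathcal D(A)$ gives $\operatorname{val}(B)\ge\|A\|_*$. We refine a certificate by

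$$
H=\frac{JB+\mathcal D(A)}{\sqrt2}=\frac1{\sqrt2}\begin{pmatrix}B_1&A\\A^\top&-B_2\end{pmatrix},\qquad B'=\operatorname{bd}|H|. \tag{5}
$$

Since $|H|=\operatorname{sign}(H)H$, one refinement needs one sign computation.

### 3.4 Multiplier search and direction recovery

TACO keeps a bracket $[a,b]$ and certificates $B^-$, $B^+$ for $M-aU$ and $M-bU$. Both have value at most $\phi^*+\delta$. For $0<s<1$, put

$$
\lambda_s=(1-s)a+sb,\qquad C_s=(1-s)B^-+sB^+. \tag{6}
$$

Then $C_s$ is a certificate for $M-\lambda_sU$ with gap at most $\delta$. A *probe at $s$* refines $C_s$ fourteen times and returns the resulting certificate and its value $v_s$.

Each stage moves both endpoints inward and halves $\delta$. The probes at either end follow a geometric progression whose starting point depends on the previous stage. This keeps successive certificates comparable, even where $\phi$ is very steep or very flat.

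At the end, TACO orthogonalizes $M-\lambda U$ at the two endpoints and the midpoint. It returns the best tangent convex combination of the three results.

## 4 Theory

**Theorem 1 (Tangent-constrained orthogonalization).** *Let $M,U\in\mathbb R^{m\times n}$ with $U\ne0$, and let $0<\varepsilon\le1/2$. TACO deterministically returns $X$ with*

$$
\langle U,X\rangle=0,\qquad\|X\|_2\le1,\qquad\langle M,X\rangle\ge(1-\varepsilon)\phi^*.
$$

*It uses $O(L+\log(1/\varepsilon)\log^2L)$ matrix products and stores $O(\log L)$ matrices. The implied constants are absolute.*

The cost is $O(\log N)$ whenever $\log(1/\varepsilon)\le\log N/(\log\log N)^2$. Appendix D derives the theorem from the next two results, which are proved in Appendices B and C.

**Theorem 2 (Warm-started sign).** *Let $G,H\in\mathcal H_\ell$ satisfy $|H|\approx_\kappa|G|$. Given $H$, $\kappa$ and a cache for $G$, one can compute a cache for $H$ and a symmetric matrix $S$ with*

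$$
\|S-\operatorname{sign}H\|_2\le2^{-9\ell}
$$

*using $O(\log\ell\cdot\log(\kappa\ell))$ products. Without a cache, $O(\ell)$ products suffice.*

The new cache meets the same specification as the old one, so errors do not accumulate over successive calls. For square invertible $A$, the choice $H=\mathcal D(A)$ gives a warm start for the polar factor. Its hypothesis involves only $(AA^\top)^{1/2}$ and $(A^\top A)^{1/2}$.

**Lemma 3 (Refinement).** *Let $B$ be a certificate for $A$, and define $H$ and $B'$ by (5).*

1. *$B'$ is a certificate for $A$, and $B'\succeq B/\sqrt2$.*
2. *$\operatorname{val}(B')-\|A\|_*\le2^{-1/2}\big(\operatorname{val}(B)-\|A\|_*\big)$.*
3. *The singular values of $H$ lie in $[\lambda_{\min}(B)/\sqrt2,\ \sqrt2\|B\|_2]$. If $H\in\mathcal H_\ell$, then $|H|\approx_{6\ell}B$.*

The factor in part 3 is the number of spectral scales, up to a constant. It does not otherwise depend on the dimension. This lets us apply Theorem 2 with $\kappa$ polynomial in $\ell$.

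For comparison we record the usual degree bound, proved in Appendix E.

**Proposition 4.** *For $m=n$ and $\varepsilon\le1/2$, some input forces every algorithm in the model of Section 3.1 to use at least $\frac14\log_2n-O(1)$ products to meet the guarantee of Theorem 1.*

For square matrices, Theorem 1 is therefore optimal up to a constant in the range where its cost is $O(\log N)$. At every inverse-polynomial accuracy it is optimal up to $O((\log\log N)^2)$.

## 5 Failure Examples for Projected Kernels

**Proposition 5.** *Consider five steps of (3) in exact arithmetic.*

1. *For $U=I_3/\sqrt3$ and $M=\operatorname{diag}(2,-1,-1)$, we have $\|X_5\|_2>10^{42}$.*
2. *For $U=\operatorname{diag}(1,2,2,2)/\sqrt{13}$ and $M=\operatorname{diag}(10,-1,-2,-2)$, we have $\langle M,X_5\rangle<-80$.*

*Both inequalities persist under small perturbations of the input.*

*Proof.* Each claim is a finite calculation in a quadratic number field. We display rounded values.

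In the first example, $X_k=x_k\operatorname{diag}(1,-\frac12,-\frac12)$, where

$$
x_0=\sqrt{2/3},\qquad x_{k+1}=\tfrac23\big(p(x_k)+p(x_k/2)\big).
$$

The values $x_1,\dots,x_5$ are $1.370$, $2.250$, $47.5$, $3.36\times10^8$ and $6.0\times10^{42}$.

In the second example, $X_k=\operatorname{diag}(x,y,z,z)$. One step is

$$
(x,y,z)\mapsto\big(p(x)-t,\ p(y)-2t,\ p(z)-2t\big),\qquad t=\frac{p(x)+2p(y)+4p(z)}{13}.
$$

| $k$ | $x$ | $y$ | $z$ |
|---|---|---|---|
| 0 | 0.958 | −0.096 | −0.192 |
| 1 | 0.927 | 0.046 | −0.255 |
| 2 | 0.942 | 0.483 | −0.477 |
| 3 | 0.882 | 1.422 | −0.932 |
| 4 | 0.560 | 2.411 | −1.346 |
| 5 | −14.74 | 75.09 | −33.86 |

Hence $\langle M,X_5\rangle=10x-y-4z\approx-87.1$. The last assertion follows by continuity. ∎

The first momentum is proportional to the tangent projection of the rank-one gradient $e_1e_1^\top$. In the second example, take an empty momentum buffer and gradient $M$. RODE then moves along $-X_5$, so every sufficiently small step increases the loss. Thus Assumption 5 of [5] is not automatic.

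Projecting only once preserves alignment, but it does not solve (1). For $t>0$, take

$$
U=\operatorname{diag}(1,r^{-1/2}I_r,0)/\sqrt2,\qquad M=\operatorname{diag}(-t\sqrt r,\,tI_r,\,1).
$$

The projected polar factor has first entry $-(1+\sqrt r)/2$. Its inner product with $M$ tends to $1$ as $t\to0$, while $\phi^*\ge1$. After scaling into the spectral unit ball, it attains in the limit at most a fraction $2/(1+\sqrt r)$ of the optimum.

## 6 Discussion

**Consequence for RODE.** Let $m\ge n$ and let $M\ne0$ be tangent. Then $M/\|M\|_F$ is feasible in (1), so $\phi^*\ge\|M\|_F\ge\|M\|_*/\sqrt n$. TACO's output therefore satisfies the inequalities of Assumption 5 in [5] on every such input, with $c_{\rm NS}=(1-\varepsilon)/\sqrt n$, $q_{\min}=1-\varepsilon$ and $q_{\max}=\sqrt n$.

**Why the cache helps.** Iteration (3) sees $M$ only at its first step, so it cannot repair the distortion caused by a projection. Every refinement in TACO reads $M-\lambda U$ again. Earlier work enters only through valid certificates and preconditioners.

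**Limitations.** The bounds are asymptotic, and their constants are large and untuned. We give no floating-point analysis or experiments, and we do not claim a speedup at the accuracies used in training. Proposition 5 does not show how often (3) fails in practice. Our comparison concerns product-only algorithms. If the SVD is a primitive, bisection needs $O(\log(1/\varepsilon))$ SVDs. We leave open whether the factor $\log^2L$ can be removed and whether the result extends to several constraints.

## 7 Conclusion

Interleaving projections with Newton–Schulz steps can destroy both stability and descent. The cost that this construction aims for is nevertheless nearly attainable. With cached preconditioners and slowly changing certificates, each further bit of accuracy in the tangent steepest-descent problem costs an amortized $O(\log^2L)$ products instead of $O(L)$.

## Appendix A: Complete Algorithm

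### A.1 The cold routine

For $A\ne0$ and $0<\eta\le1/2$, let $Y=\mathrm{NS}(A,\eta)$ be the result of $O(\log(N/\eta))$ steps of

$$
Y\leftarrow\tfrac12Y(3I-Y^\top Y),
$$

started at $A/\|A\|_F$. The singular vectors stay fixed, and each singular value $y$ stays in $[0,1]$. It grows by a factor of at least $11/8$ while $y\le1/2$. One step replaces $1-y$ by $(1-y)^2(2+y)/2$, so convergence is quadratic afterwards.

With a suitable constant in the step count, each singular value $\sigma$ of $A$ and its image $y$ therefore satisfy $\sigma(1-y)\le\eta\|A\|_F/N$. This is trivial when $\sigma\le\eta\|A\|_F/N$. Consequently,

$$
\|Y\|_2\le1,\qquad \langle A,Y\rangle\ge\|A\|_*-\eta\|A\|_F, \tag{7}
$$

$$
0\preceq|\mathcal D(A)|-\mathcal D(A)\mathcal D(Y)\preceq\frac{\eta\|A\|_F}{N}I. \tag{8}
$$

### A.2 Computed refinements

Fix

$$
T=\lceil\log_2(132/\varepsilon)\rceil,\qquad\ell=7T+2+\lceil\log_2N\rceil.
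$$

Then $66\le\ell=O(L)$. To carry out (5), TACO obtains $S$ from Theorem 2 and forms

$$
\widetilde B'=\operatorname{bd}\operatorname{sym}(SH)+2^{-8\ell}I.
$$

For $H\in\mathcal H_\ell$ we have $\|SH-|H|\|_2\le2^{-8\ell}$, and hence

$$
B'\preceq\widetilde B'\preceq B'+2^{1-8\ell}I. \tag{9}
$$

Thus $\widetilde B'$ is an exactly valid certificate.

TACO keeps three caches, one for each of steps 3a, 3b and 3c below. The first call to each is cold. Every later call uses the cache left by the previous call of the same type, with $\kappa=\ell^{90}$.

### A.3 The procedure

**Algorithm 1 (TACO).** Input: $M$, $U$, $\varepsilon$.

1. Compute $Y_U=\mathrm{NS}(U,0.01)$ and rescale $U$ so that $\langle U,Y_U\rangle=1$. Replace $M$ by $M-\langle M,Y_U\rangle U$. If this is zero, return $0$. Otherwise compute $Y_M=\mathrm{NS}(M,0.01)$ and rescale $M$ so that $\langle M,Y_M\rangle=1$.

2. Set $[a,b]=[-20,20]$, $\delta=22$, $\alpha_-=\alpha_+=1/8$, and
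$$
B^-=B^+=\mathcal D(M)\mathcal D(Y_M)+20\,\mathcal D(U)\mathcal D(Y_U)+I/N.
$$

3. Perform $T$ stages:

   a. Probe at $j/128$ for $1\le j\le127$. Let $u$ be the smallest value found.

   b. Probe at $s=\alpha_-(17/16)^j$ for $j=0,1,\dots$ until $v_s\le u+30\delta/64$. Call the last such $s$ by $s_-$.

   c. Probe at $1-s$, where $s=\alpha_+(17/16)^j$ for $j=0,1,\dots$, until $v_{1-s}\le u+30\delta/64$. Call the last such $s$ by $s_+$.

   d. Replace $[a,b]$ by $[\lambda_{s_-},\lambda_{1-s_+}]$, and replace $B^\pm$ by the certificates from the two accepted probes. Set $\alpha_\pm=s_\pm/8$ and halve $\delta$.

4. For $\lambda\in\{a,(a+b)/2,b\}$, compute $Y_\lambda=\mathrm{NS}(M-\lambda U,\delta/96)$. Among their convex combinations $X$ with $\langle U,X\rangle=0$, return one that maximizes $\langle M,X\rangle$.

The final choice is a linear program in three scalar variables.

## Appendix B: Proof of Theorem 2

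### B.1 Comparability passes down the chain

We may assume $\kappa\le4^\ell$, since that value works for every pair in $\mathcal H_\ell$. By (4),

$$
|H_{i+1}|=\frac{|H_i|+|H_i|^{-1}}{2r_{i+1}},
$$

and the same holds for $G$. Inversion and addition preserve the relation $\approx_\kappa$. Induction gives $|H_i|\approx_\kappa|G_i|$ for all $i$, with no loss in $\kappa$.

The old cache thus satisfies $R_i\approx_{k_i}|H_i|^{-1}$ with $k_i=2\kappa$. In a cold start, take $R_i=I$ and $k_i=r_i$ instead. In both cases,

$$
k_i\le2^{2\ell+1},\qquad\|R_i\|_2\le2^{\ell+1}.
$$

Moreover,

$$
\pm H_i\preceq|H_i|\preceq k_iR_i^{-1},\qquad\pm H_i^{-1}\preceq|H_i|^{-1}\preceq k_iR_i.
$$

It follows that $R_i^{1/2}H_iR_i^{1/2}$ has singular values in $[1/k_i,k_i]$. The matrix square roots appear only in the analysis.

### B.2 Computing the chain

Put $\tau=2^{-4\ell^2-10\ell}$. We construct symmetric matrices $\widetilde H_i$, starting from $\widetilde H_0=H$, and show by induction that

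$$
e_i:=\|\widetilde H_i-H_i\|_2\le16^{\ell i}\tau\le2^{-10\ell},\qquad 0\le i\le d. \tag{10}
$$

The second inequality holds because $d\le\ell$.

Assume (10) at index $i<d$. Then $\|R_i\|_2e_i\le1/(2k_i)$, so $W=R_i^{1/2}\widetilde H_iR_i^{1/2}$ has singular values in $[1/(2k_i),2k_i]$. Run

$$
Z^{(0)}=\frac{R_i\widetilde H_iR_i}{4k_i^2},\qquad Z^{(j+1)}=2Z^{(j)}-Z^{(j)}\widetilde H_iZ^{(j)}.
$$

The iterates are symmetric. Each step squares the residual, which gives

$$
\widetilde H_i^{-1}-Z^{(j)}=R_i^{1/2}W^{-1}\Big(I-\frac{W^2}{4k_i^2}\Big)^{2^j}R_i^{1/2}.
$$

This matrix has norm at most $2^{3\ell+3}\exp(-2^j/(2k_i)^4)$. The bound falls below $\tau$ after $O(\log(k_i\ell))$ steps. Call the result $Z_i$, and set

$$
\widetilde H_{i+1}=\frac{\widetilde H_i+Z_i}{2r_{i+1}}.
$$

Since $\|H_i^{-1}\|_2\le2^\ell$ and $\|\widetilde H_i^{-1}\|_2\le2^{\ell+1}$,

$$
\|Z_i-H_i^{-1}\|_2\le2^{2\ell+1}e_i+\tau\le2^{-7\ell}. \tag{11}
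$$

The first inequality in (11) gives $e_{i+1}\le8^\ell e_i+\tau$. This proves (10) at index $i+1$.

### B.3 The sign and the new cache

Both $H_d$ and $\widetilde H_d$ have singular values in $[1/4,4]$. Start the cubic iteration of Appendix A.1 at $\widetilde H_d/4$. After $O(\log\ell)$ steps it gives a symmetric $S$ with $\|S\|_2\le1$ and $\|S-\operatorname{sign}\widetilde H_d\|_2\le2^{-10\ell}$.

For invertible symmetric $A$, we have $\operatorname{sign}A=\frac1\pi\int_{\mathbb R}\operatorname{Re}(A-\mathrm it)^{-1}\,dt$. The resolvent identity yields

$$
\|\operatorname{sign}\widetilde H_d-\operatorname{sign}H_d\|_2\le\frac1\pi\int_{\mathbb R}\frac{e_d\,dt}{1/16+t^2}=4e_d.
$$

Therefore $\|S-\operatorname{sign}H\|_2\le5\cdot2^{-10\ell}\le2^{-9\ell}$.

Now $|H_i|^{-1}=\operatorname{sign}(H)H_i^{-1}\succeq2^{-\ell}I$. By (11),

$$
\big\|\operatorname{sym}(SZ_i)-|H_i|^{-1}\big\|_2\le2^{-7\ell}+2^{-8\ell}\le2^{-\ell-1}.
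$$

So the matrices $\operatorname{sym}(SZ_i)$ form a cache for $H$.

The total cost is $O\big(\sum_{i<d}\log(k_i\ell)\big)$. For a warm start this is $O(\log\ell\cdot\log(\kappa\ell))$. For a cold start it is $O\big(\sum_i\ell/2^i+\log^2\ell\big)=O(\ell)$. ∎

## Appendix C: Proof of Lemma 3

Write $D=\mathcal D(A)$. Note that $JD=-DJ$ and $JB=BJ$.

### C.1 Feasibility

Restricting $|H|\succeq\pm H$ to the two diagonal blocks gives $B'\succeq B/\sqrt2$.

For a real vector $z=(x,y)$, let $F$ be the $N\times2$ matrix with columns $(x,0)$ and $(0,y)$. Put

$$
\xi=x^\top B_1x,\qquad \zeta=y^\top B_2y,\qquad c=x^\top Ay.
$$

Since $B$ is a certificate, $\xi+\zeta\ge2|c|$. Splitting $H$ into its positive and negative parts shows that $\operatorname{tr}(F^\top|H|F)\ge\|F^\top HF\|_*$. Hence

$$
z^\top B'z=\operatorname{tr}(F^\top|H|F)\ge\frac1{\sqrt2}\left\|\begin{pmatrix}\xi&c\\c&-\zeta\end{pmatrix}\right\|_*=\sqrt{\frac{(\xi+\zeta)^2+4c^2}2}\ge2|c|.
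$$

As $z^\top Dz=2c$, this proves $B'\succeq\pm D$.

### C.2 Contraction

We have $JH=(B+K)/\sqrt2$, where $K=JD$ is skew-symmetric. Let $O$ be an orthogonal polar factor of $JH$. Choose an orthonormal eigenbasis $z_1,\dots,z_N\in\mathbb C^N$ of $O$, and put

$$
b_j=z_j^*Bz_j,\qquad c_j=|z_j^*Kz_j|.
$$

The number $z_j^*Kz_j$ is imaginary, and the eigenvalues of $O$ have modulus one. Thus

$$
\operatorname{tr}B'=\|JH\|_*=\operatorname{tr}(O^\top JH)\le\sum_j|z_j^*JHz_j|=\sum_j\sqrt{\frac{b_j^2+c_j^2}2}.
$$

Write $z_j=(x,y)$. Applying $B\succeq D$ to $(x,e^{\mathrm it}y)$ for a suitable $t$ gives $c_j\le2|x^*Ay|\le b_j$. The triangle inequality for $(b_j,c_j)=(c_j,c_j)+(b_j-c_j,0)$ then gives

$$
\sqrt{\frac{b_j^2+c_j^2}2}\le c_j+\frac{b_j-c_j}{\sqrt2}.
$$

Finally, $\sum_jb_j=\operatorname{tr}B$ and $\sum_jc_j\le\|K\|_*=2\|A\|_*$. Therefore

$$
\operatorname{tr}B'\le2^{-1/2}\operatorname{tr}B+2(1-2^{-1/2})\|A\|_*,
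$$

which is part 2.

### C.3 Comparability

Put $E=\operatorname{sym}(JH)=B/\sqrt2$. For a unit vector $z$, we have $\|Hz\|\ge z^\top JHz=z^\top Ez$. Also $\|D\|_2\le\|B\|_2$. These two facts give the singular-value bounds.

Now suppose $H\in\mathcal H_\ell$. Partition $[2^{-\ell},2^\ell]$ into $2\ell$ dyadic intervals. Let $P_k$ be the spectral projector of $|H|$ for the interval with endpoints $2^k$ and $2^{k+1}$. Since $\|HP_k\|_2\le2^{k+1}$,

$$
P_kEP_k\preceq2^{k+1}P_k\preceq2|H|P_k.
$$

Cauchy–Schwarz applied to $E^{1/2}z=\sum_kE^{1/2}P_kz$ gives the pinching inequality

$$
E\preceq2\ell\sum_kP_kEP_k\preceq4\ell|H|. \tag{12}
$$

Thus $B\preceq4\sqrt2\,\ell|H|$.

For the other direction, invert (12) and multiply by $H$ on both sides:

$$
|H|=H|H|^{-1}H\preceq4\ell\,HE^{-1}H=2\sqrt2\,\ell\,(B+DB^{-1}D).
$$

The cross terms cancel because $JD+DJ=0$. The certificate property says that $\|B^{-1/2}DB^{-1/2}\|_2\le1$, so $DB^{-1}D\preceq B$. Hence $|H|\preceq4\sqrt2\,\ell B$. Since $4\sqrt2<6$, part 3 follows. ∎

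## Appendix D: Proof of Theorem 1

Step 1 changes neither the feasible set nor the relative accuracy of any feasible point. If it makes $M$ zero, then $\phi^*=0$ and the output is correct. Otherwise we work with the normalized data and fix a minimizer $\lambda^*$ of $\phi$.

With $w=b-a$, we maintain three invariants:

- **(I1)** $a<\lambda^*<b$, and $B^\pm$ are certificates at the endpoints with values at most $\phi^*+\delta$.
- **(I2)** $0<\alpha_\pm\le1/8$.
- **(I3)** $\phi\ge\phi^*+\delta/2$ on $[a,a+\alpha_-w]$ and on $[b-\alpha_+w,b]$.

Sections D.2–D.4 form one induction along the run. Each sign call is justified by properties of certificates computed before it.

### D.1 Initialization

By (7), both $\|U\|_*$ and $\|M\|_*$ lie in $[1,1.02]$. Since $\langle M,Y_U\rangle=0$ and $\langle U,Y_U\rangle=1$, we have

$$
\phi(\lambda)\ge\max\{|\lambda|,\ 1-1.02|\lambda|\}.
$$

It follows that $1/3\le\phi^*\le1.02$ and $|\lambda^*|\le1.02$. By (8),

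$$
B^\pm\succeq|\mathcal D(M)|+20|\mathcal D(U)|+\frac I{2N},\qquad\operatorname{val}(B^\pm)\le21\cdot1.02+\tfrac12<22.
$$

These matrices are block diagonal, so (I1) holds. Invariant (I2) is immediate. For $|\lambda|\ge15$ we have $\phi(\lambda)-\phi^*>11$, which gives (I3).

### D.2 Spectral range and probe accuracy

A probe starts with value at most $\phi^*+\delta$. By Lemma 3 and (9), each refinement multiplies the gap by at most $2^{-1/2}$ and adds at most $N2^{-8\ell}$. The accumulated addition is at most $4N2^{-8\ell}\le\delta/128$, because $\delta\ge22\cdot2^{-T}$. After fourteen refinements,

$$
\phi(\lambda_s)\le v_s\le\phi(\lambda_s)+\delta/64. \tag{13}
$$

Every intermediate certificate has value less than $24$, and hence norm less than $48$.

Convex combinations preserve a common lower bound on eigenvalues, and one probe loses at most a factor $2^7$. Every certificate therefore satisfies $B\succeq2^{-7T}I/(2N)$. By part 3 of Lemma 3, every matrix whose sign is requested belongs to $\mathcal H_\ell$.

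### D.3 One stage

Let $g(s)=(\phi(\lambda_s)-\phi^*)/\delta$. This function is convex, takes values in $[0,1]$ on $[0,1]$, and vanishes at the point $s^*\in(0,1)$ corresponding to $\lambda^*$.

**The grid.** Suppose $s^*\le1/2$; the other case is symmetric. The first grid point $s\ge s^*$ satisfies

$$
g(s)\le\frac{s-s^*}{1-s^*}\le\frac1{64}.
$$

By (13), $\phi^*\le u\le\phi^*+2\delta/64$. An accepted probe therefore has value at most $\phi^*+\delta/2$. A rejected probe has $g(s)>29/64$.

**The sweep stops before the minimizer.** We treat the left sweep; the right one is symmetric. By (I3), its first probe lies to the left of $s^*$. If $s<s^*$ is rejected, then

$$
\frac{29}{64}<g(s)\le1-\frac s{s^*}.
$$

The next probe is thus below $\frac{17}{16}\cdot\frac{35}{64}s^*<\frac35s^*$. So the sweep terminates, and all its probes lie below $\min\{s^*,3/5\}$. This restores (I1) and (I2).

**The new endpoint is not too low.** If the first probe is accepted, then $g(s_-)\ge1/2$. Otherwise the preceding probe was rejected, so

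$$
\frac{29}{64}<g\Big(\frac{16}{17}s_-\Big)\le\frac{16}{17}g(s_-)+\frac1{17}.
$$

In both cases $g(s_-)\ge3/8$. For $0\le t\le s_-/8$, convexity gives

$$
g(s_-+t)\ge g(s_-)-\frac t{s_-}\big(g(0)-g(s_-)\big)\ge\frac14.
$$

The new bracket is shorter than the old one, and $\delta$ is halved. This restores (I3).

**The number of probes.** A left sweep with $j$ rejections multiplies $\alpha_-$ by $(17/16)^j/8$. This parameter starts at $1/8$ and ends at most $1/8$. Over all stages, the number of left rejections is therefore at most

$$
\frac{T\log8}{\log(17/16)}<35T.
$$

The same bound holds on the right. The whole run makes $O(T)$ probes.

### D.4 Every warm start is valid

By Lemma 3 and (9), a computed refinement of $B$ satisfies $|H|\approx_{\ell^2}B$ and $\widetilde B'\approx_{\ell^2}B$. Within a probe at $s$, each $|H|$ and the returned certificate are consequently within a factor $\ell^{28}$ of $C_s$.

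We claim that consecutive probes using the same cache have starting certificates within a factor $\ell^{31}$. Since $28+31+28<90$, this justifies the value of $\kappa$. Write $\Sigma=B^-+B^+$, and use hats for quantities in the next stage.

**Grid cache.** Every grid probe has $C_s\approx_{128}\Sigma$. Since $s_\pm\le3/5$,

$$
\widehat\Sigma\approx_{\ell^{28}}C_{s_-}+C_{1-s_+}\approx_{5/2}\Sigma.
$$

As $128^2\cdot5/2<\ell^3$, the claim holds within a stage and between stages.

**Left cache, within a stage.** Consecutive probes are at $s$ and $17s/16\le3/5$. Each coefficient in (6) changes by a factor of at most $5/2$.

**Left cache, between stages.** The last probe starts from $C_{s_-}$. The next starts from

$$
\widehat C=(1-s_-/8)\widehat B^-+(s_-/8)\widehat B^+.
$$

We know that $\widehat B^-\approx_{\ell^{28}}C_{s_-}$ and $\widehat B^+\preceq\ell^{28}\Sigma$. Also $s_-\Sigma\preceq\frac32C_{s_-}$, because $s_-\le3/5$. Hence

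$$
\tfrac78\ell^{-28}C_{s_-}\preceq\widehat C\preceq2\ell^{28}C_{s_-}.
$$

The right cache is symmetric. This proves the claim and closes the induction.

### D.5 Recovering a tangent direction

After the last stage, $\varepsilon/12<\delta\le\varepsilon/6$. Let $c=(a+b)/2$. For $\lambda\in\{a,c,b\}$, define the affine function

$$
h_\lambda(t)=\langle M-tU,Y_\lambda\rangle.
$$

Since $\|M-\lambda U\|_F<24$, (7) gives $h_\lambda\le\phi$ everywhere and $h_\lambda(\lambda)\ge\phi(\lambda)-\delta/4$.

By (I3), $h_a(a)>\phi^*\ge h_a(\lambda^*)$. Thus $h_a$ is decreasing, and $h_a\ge\phi^*$ on $(-\infty,a]$. Likewise $h_b\ge\phi^*$ on $[b,\infty)$. For $t\in[a,b]$, the point $2c-t$ also lies in $[a,b]$, so

$$
h_c(t)=2h_c(c)-h_c(2c-t)\ge2(\phi^*-\delta/4)-(\phi^*+\delta)\ge\phi^*-2\delta.
$$

We conclude that $\min_t\max_\lambda h_\lambda(t)\ge\phi^*-2\delta$.

By linear programming duality, some convex combination of the three functions is constant, with value at least $\phi^*-2\delta$. The same combination $X$ of the matrices $Y_\lambda$ satisfies

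$$
\langle U,X\rangle=0,\qquad\|X\|_2\le1,\qquad\langle M,X\rangle\ge\phi^*-\varepsilon/3\ge(1-\varepsilon)\phi^*.
$$

Step 4 is therefore feasible and returns a matrix with the required guarantee.

### D.6 Total cost

The five calls to $\mathrm{NS}$ and the three cold sign computations take $O(L)$ products. There are $O(T)=O(\log(1/\varepsilon))$ other sign computations. By Theorem 2 with $\kappa=\ell^{90}$, each takes $O(\log^2\ell)=O(\log^2L)$ products. The three caches and the working storage hold $O(\log L)$ matrices. ∎

## Appendix E: Proof of Proposition 4

For large $n$, let $r\ge2$ be the largest integer with $4r^2+2r+2\le n$. Let $M$ be diagonal with the following entries:

- one copy of $j/r$ for each integer $-r\le j\le r$;
- $2r^2$ further copies of each of $1/r$ and $-1/r$;
- zeros in the remaining positions, including the last.

Let $U=e_ne_n^\top$. Then $\phi^*=\|M\|_*=5r+1$.

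Every block that the algorithm forms is diagonal, and a product at most doubles the largest degree in $M$. After $k$ products, the first $n-1$ diagonal entries of the output are thus $q(M_{jj})$ for a polynomial $q$ of degree at most $2^k$. Feasibility gives $|q(j/r)|\le1$ for all $|j|\le r$.

Suppose $4^k\le r/8$. Markov's inequality states that $\|q'\|_\infty\le(\deg q)^2\|q\|_\infty$ on $[-1,1]$. Every point of this interval is within $1/(2r)$ of the grid, so $\|q\|_\infty\le1+\|q\|_\infty/16$. Hence $\|q\|_\infty\le2$ and $\|q'\|_\infty\le r/4$, which gives

$$
q(1/r)-q(-1/r)\le\tfrac12.
$$

The grid entries contribute at most $r+1$ to the objective, and the further copies contribute at most $r$. The total is at most $2r+1<\phi^*/2$, a contradiction. Therefore $4^k>r/8$, and $k\ge\frac14\log_2n-O(1)$. ∎
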